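# Uniform Wilks Regions for Folded Normal Models: A Characterization of Reflection Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spherical normal vector in $\mathbb R^d$ is observed only through its orbit under a finite orthogonal group $G$. The folded normal, unlabelled measurements and multi-reference alignment are special cases. For known variance, we prove that the likelihood ratio region with the usual $\chi^2_d$ threshold has uniform asymptotic coverage if and only if $G$ is generated by reflections. For every other group it undercovers at every nominal level. For any $G$, validity is restored by taking the degrees of freedom to be the number of generators of the invariant ring. With unknown variance, the same dichotomy holds for all permutation groups, and validity holds for all irreducible reflection groups, including the classical folded normal. The proof of failure reduces to groups acting freely on spheres and uses their classification.

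## 1. Introduction and prior literature

When data are recorded up to a finite symmetry, the parameter space is a quotient, and the Fisher information degenerates wherever the parameter is itself symmetric. Mallik [16] studies consistency of maximum likelihood on such quotients, for the folded normal and for Gaussian mixtures. That paper leaves open the construction of confidence sets that are valid uniformly near the singular points. It suggests inverting the likelihood ratio test, and it proposes passing to other finite groups. For a normal mean folded by an arbitrary finite orthogonal group, we determine exactly when this inversion works with the standard threshold.

Likelihood ratio limits at a fixed boundary or singular point go back to Chernoff [7]; see also [9, 11]. Uniform coverage also depends on sequences that approach such a point. Bottai [5] treats a scalar parameter. Ekvall and Bottai [10] construct uniform score regions under a condition that ties the singularity to individual coordinates. The effects of curvature and nearby singularities on chi-square calibration are studied in [2, 18].

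For finite groups, Brunel [6] finds the kernel of the Fisher information and the pointwise rates of the maximum likelihood estimator. Expansions in invariant moments and coordinates graded by degree were developed for high noise in [3, 12], and we use both ideas. Invariant coordinates also appear in [17], for moment estimators, and in [8], for a single reflection. To our knowledge, no earlier result identifies the groups for which Wilks' calibration is uniformly valid.

**Contributions.**

1. We characterize reflection groups by the uniform validity of Wilks regions (Theorem 2.1). This is a statistical counterpart of the Chevalley–Shephard–Todd theorem.
2. For every finite group we give a chi-square threshold that is valid uniformly over the whole parameter space (Theorem 2.2).
3. We treat unknown variance (Theorem 2.3), which answers the question in [16] for the two-parameter folded normal.

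## 2. Quotient framework and main results

### 2.1. Model and likelihood ratios

Let $V=\mathbb R^d$ and let $G\subset O(V)$ be finite. Write $\varphi_v$ for the $N(0,vI)$ density and put $\varphi=\varphi_1$. The vectors $X_1,\dots,X_n$ are independent $N(\theta,vI)$, and only their orbits are observed. Up to a constant, the log-likelihood is
$$
\ell_n(\theta,v)=\sum_{i=1}^n\log f_{\theta,v}(X_i),\qquad
f_{\theta,v}(y)=\frac1{|G|}\sum_{g\in G}\varphi_v(y-g\theta).
$$
Sampling from the mixture $f_{\theta,v}$ gives an equivalent experiment. The likelihood ratio statistics for known and unknown variance are
$$
\Lambda_n(\theta)=2\Big\{\sup_{\theta'}\ell_n(\theta',1)-\ell_n(\theta,1)\Big\},\qquad
\Lambda_n^*(\theta,v)=2\Big\{\sup_{\theta',v'}\ell_n(\theta',v')-\ell_n(\theta,v)\Big\}.
$$
The suprema are unconstrained, and the confidence regions are the sublevel sets of these statistics.

We write $d_G(\theta,\theta')=\min_g|\theta-g\theta'|$ for the orbit distance, $G_a$ for the isotropy group of $a$, and $V^H$ for the fixed space of a subgroup $H$. A *reflection* is an orthogonal map whose fixed space is a hyperplane. A *reflection group* is a group generated by reflections; the trivial group counts as one.

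Let $N(G)$ be the least number of generators of the algebra of invariant polynomials. The Chevalley–Shephard–Todd theorem states that $N(G)=d$ if and only if $G$ is a reflection group [13, Chapter 3].

### 2.2. Statements

**Theorem 2.1 (Wilks regions characterize reflection groups).**

(a) *If $G$ is a reflection group, then for every $c>0$,*
$$
\lim_{n\to\infty}\ \inf_{\theta\in V}\mathbb P_\theta\{\Lambda_n(\theta)\le c\}=\mathbb P(\chi^2_d\le c).
$$

(b) *If $G$ is not a reflection group, there is $\theta_0\in V$ with the following property. For every $c>0$ there are points $\theta_n\to\theta_0$, with trivial isotropy, such that*
$$
\limsup_{n\to\infty}\mathbb P_{\theta_n}\{\Lambda_n(\theta_n)\le c\}<\mathbb P(\chi^2_d\le c).
$$

**Theorem 2.2 (A valid threshold for every group).** *For every finite $G$ and every $c>0$,*
$$
\liminf_{n\to\infty}\ \inf_{\theta\in V}\mathbb P_\theta\{\Lambda_n(\theta)\le c\}\ge\mathbb P(\chi^2_{N(G)}\le c).
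$$

**Theorem 2.3 (Unknown variance).**

(a) *Let $G$ be a reflection group that is irreducible or fixes a nonzero vector. Then for every $c>0$,*
$$
\lim_{n\to\infty}\ \inf_{\theta\in V,\ v>0}\mathbb P_{\theta,v}\{\Lambda_n^*(\theta,v)\le c\}=\mathbb P(\chi^2_{d+1}\le c).
$$

(b) *If $G$ fixes a nonzero vector and is not a reflection group, then Theorem 2.1(b) holds for $\Lambda_n^*(\theta_n,1)$, with $\chi^2_{d+1}$ in place of $\chi^2_d$.*

**Remark 2.4 (Examples).** For the folded normal, the $\chi^2_2$ region is uniformly valid over all means and variances. Its projections are uniformly valid confidence sets for the absolute mean and for the variance.

For $k\ge2$ unlabelled points in $\mathbb R^p$, the group is $S_k$ acting on $(\mathbb R^p)^k$, and Wilks regions are uniformly valid exactly when $p=1$. They fail for cyclic multi-reference alignment when $d\ge3$, and for dihedral alignment when $d\ge4$.

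## 3. Likelihood ratios along drifting sequences

This section reduces coverage to the geometry of a family of densities in a Hilbert space. By scaling, the true variance is $1$ throughout.

### 3.1. The local model

Fix a subgroup $H\le G$ and put
$$
F(x,v)=\frac1{|H|}\sum_{h\in H}\varphi_v(\,\cdot-hx),\qquad F(x)=F(x,1).
$$
Let $b(y)=e^{-2|y|^2/5}$. Let $\mathcal H$ be the Hilbert space of $H$-invariant functions $\eta$ with finite Sobolev norm $\|\eta\|=\|\eta/b\|_{W^{d,2}}$. Let $\mathcal H_0$ be the subspace where $\int\eta=0$.

Sobolev embedding gives $|\eta|\le C\|\eta\|b$, so polynomial moments are continuous functionals on $\mathcal H$. The map $F:V\times(0,5/4)\to\mathcal H$ is smooth.

A *drift* is a sequence of true parameters $\theta_n=a_n+x_n$, with $a_n\in V^H$ and $x_n\to x_0$, of one of two kinds:

- *anchored*, if $a_n$ is constant;
- *escaping*, if $|ga_n-a_n|\to\infty$ for every $g\notin H$.

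Put $F_n=F(x_n)$ and define
$$
s_n(\eta)(y)=\frac{\sum_{g\in G}\eta(gy-a_n)}{\sum_{g\in G}F_n(gy-a_n)},\qquad
\mathcal I_n(\eta)=\mathbb E\,s_n(\eta)(X_1)^2,
$$
$$
Z_n(\eta)=\frac1{\sqrt n}\sum_is_n(\eta)(X_i),\qquad
\mathcal L_n(\eta)=2\sum_i\log\Big(1+\frac{s_n(\eta)(X_i)}{\sqrt n}\Big).
$$
Since $f_{a_n+x,v}(y)=|G|^{-1}\sum_gF(x,v)(gy-a_n)$, we have
$$
2\{\ell_n(a_n+x,v)-\ell_n(\theta_n,1)\}=\mathcal L_n\big(\sqrt n\,(F(x,v)-F_n)\big). \tag{1}
$$

**Lemma 3.1 (Quadratic expansion).** *Along a drift, the forms $\mathcal I_n$ are uniformly bounded and converge pointwise to a form $\mathcal I$. For an escaping drift, $\mathcal I(\eta)=\int\eta^2/F(x_0)$.*

*On $\mathcal H_0$ we have $\|Z_n\|=O_P(1)$, and the finite-dimensional laws of $Z_n$ converge to those of a centered Gaussian process with variance $\mathcal I$. Uniformly on bounded subsets of $\mathcal H_0$,*
$$
\mathcal L_n(\eta)=2Z_n(\eta)-\mathcal I_n(\eta)+o_P(1).
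$$

*Proof.* The value $s_n(\eta)(y)$ is a weighted average of values of $\eta/F_n$. Direct integration and Jensen's inequality give
$$
\mathbb E\,s_n(\eta)(X_1)=\int\eta,\qquad
\mathbb E|s_n(\eta)(X_1)|^k\le\int|\eta|^kF_n^{1-k}\quad(k\ge1). \tag{2}
$$
Moreover, $\sup_n\int b^4F_n^{-3}<\infty$.

For an anchored drift, $\mathcal I_n$ converges by dominated convergence. For an escaping drift, $s_n(\eta)(a_n+y)\to\eta(y)/F(x_0)(y)$ for each $y$. Fatou's lemma and (2) then give the stated limit.

The functionals $\xi_i:\eta\mapsto s_n(\eta)(X_i)$ are independent centered elements of the dual of $\mathcal H_0$, and $\mathbb E\|\xi_i\|^4$ is bounded in $n$. Hence $\mathbb E\|Z_n\|^2$ is bounded, Lyapunov's theorem applies, and $\max_i\|\xi_i\|=o_P(\sqrt n)$. Also $n^{-1}\sum_i\xi_i\otimes\xi_i-\mathcal I_n\to0$ in Hilbert–Schmidt norm, in probability. Expanding the logarithm completes the proof. ∎

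### 3.2. Lower and upper bounds

For a subset $C$ of a Euclidean space with standard Gaussian vector $Z$, write
$$
\Lambda_C=\sup_{m\in C}\{2\langle Z,m\rangle-|m|^2\}.
$$
The next two propositions cover both models. For known variance, all values of $v$ equal $1$ and $\Lambda$ denotes $\Lambda_n(\theta_n)$. For unknown variance, $\Lambda$ denotes $\Lambda_n^*(\theta_n,1)$.

**Proposition 3.2 (Lower bound on the statistic).** *Let $C$ lie in a finite-dimensional subspace of $\mathcal H_0$ on which $\mathcal I$ is positive definite, and give that subspace the inner product $\mathcal I$. Suppose that each point of $C$ is a limit of vectors $\sqrt n(F(x_n',v_n')-F_n)$. Then*
$$
\limsup_n\mathbb P(\Lambda\le c)\le\mathbb P(\Lambda_C\le c).
$$

*Proof.* For finite $C$, use (1), Lemma 3.1 and the portmanteau theorem. In general, let finite sets increase to a dense subset of $C$. ∎

Call $F$ *$D$-flat* at $\omega_0=(x_0,1)$ if there is a subspace $T\subset\mathcal H$, of dimension at most $D$, such that
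$$
\operatorname{dist}\big(F(\omega)-F(\omega'),T\big)=o\big(\|F(\omega)-F(\omega')\|\big)
\qquad\text{as }\omega,\omega'\to\omega_0.
$$
By orthogonal projection, we may take $T\subset\mathcal H_0$.

**Proposition 3.3 (Upper bound on the statistic).** *If the drift is escaping and $F$ is $D$-flat at $(x_0,1)$, then*
$$
\liminf_n\mathbb P(\Lambda\le c)\ge\mathbb P(\chi^2_D\le c).
$$

*Proof.* **Step 1 (localization).** We have
$$
-\log f_{\theta,v}(y)=\frac d2\log(2\pi v)+\frac{d_G(y,\theta)^2}{2v}+\rho,
\qquad 0\le\rho\le\log|G|.
$$
Fix $|G|+1$ unit balls at mutual distances at least $2$. With probability tending to one, each contains a fixed positive fraction of the points $X_i-\theta_n$. For any $\theta$, one ball is at distance at least $1$ from $G\theta-\theta_n$, and all are at distance at least $d_G(\theta,\theta_n)-C$. Thus, for some $\delta>0$,
$$
n^{-1}\sum_id_G(X_i,\theta)^2\ge\delta\{1+d_G(\theta,\theta_n)^2\}\qquad\text{for all }\theta.
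$$
Also $-\ell_n(\theta_n,1)\le Cn$ with probability tending to one. The likelihood is therefore maximized at a point $(a_n+\hat x,\hat v)$ with $(\hat x,\hat v)$ in a fixed compact subset of $V\times(0,\infty)$.

**Step 2 (consistency).** On that compact set, the summands of $\ell_n(a_n+x,v)$ and their gradients are bounded by $C(1+|X_i-\theta_n|^2)$. Moreover,
$$
f_{a_n+x,v}(a_n+y)\to F(x,v)(y)/[G:H].
$$
Chebyshev's inequality and a finite net give, uniformly in probability,
$$
n^{-1}\ell_n(a_n+x,v)\to\int F(x_0)\log F(x,v)-\log[G:H].
$$
Finite normal mixtures are identifiable [21], so the limit is maximized only on $Hx_0\times\{1\}$. After acting by an element of $H$, we have $(\hat x,\hat v)\to(x_0,1)$ in probability.

**Step 3 (rate and limit).** Put $\hat\eta=\sqrt n(F(\hat x,\hat v)-F_n)$. Flatness gives $\operatorname{dist}(\hat\eta,T)=o_P(1)\|\hat\eta\|$. Since $\mathcal I$ is positive definite on $T$, there is $\kappa>0$ such that $\mathcal I_n(\hat\eta)\ge\kappa\|\hat\eta\|^2$ with probability tending to one.

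The function $\mathcal L_n$ is concave and vanishes at $0$, and $\mathcal L_n(\hat\eta)\ge0$. If $\|\hat\eta\|>R$, then $\mathcal L_n(R\hat\eta/\|\hat\eta\|)\ge0$. Lemma 3.1 then gives $\kappa R^2\le2R\|Z_n\|+o_P(1)$. Hence $\|\hat\eta\|=O_P(1)$, and
$$
\Lambda\le\sup_{\eta\in T}\{2Z_n(\eta)-\mathcal I_n(\eta)\}+o_P(1).
$$
The right side converges in law to $\chi^2_{\dim T}$. ∎

## 4. Uniform validity: invariants as coordinates

We now verify flatness. The first lemma is an elementary substitute for a vector-valued form of Schwarz's theorem on smooth invariants [19].

### 4.1. Invariant divided differences

**Lemma 4.1.** *Let $p=(p_1,\dots,p_N)$ generate the $H$-invariant polynomials. Let $\Psi:V\to\mathcal H$ be smooth, with $\Psi(hx)=\Psi(x)$. Then*
$$
\Psi(x)-\Psi(x')=\Gamma(x,x')\big(p(x)-p(x')\big)
$$
*for a continuous family of linear maps $\Gamma(x,x'):\mathbb R^N\to\mathcal H$. If $\Psi$ vanishes at $0$ to order at least $2d|H|+3$, then $\Gamma=O((|x|+|x'|)^3)$ near $0$. If $\Psi$ depends smoothly on a further parameter, then $\Gamma$ is jointly continuous and the bound is locally uniform.*

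*Proof.* In each coordinate, take as nodes the corresponding coordinates of the $2|H|$ points $hx,hx'$, with multiplicity. Let $\sum_\alpha c_\alpha z^\alpha$ be the tensor-product Hermite interpolant of $\Psi$.

By the Hermite–Genocchi formula, the coefficients $c_\alpha$ are continuous in the nodes. They are locally bounded by the derivatives of $\Psi$ of order at most $2d|H|$ on the box spanned by the nodes.

The interpolant equals $\Psi$ on both orbits. Averaging over each orbit gives
$$
\Psi(x)-\Psi(x')=\sum_\alpha c_\alpha\{m_\alpha(x)-m_\alpha(x')\},
$$
where $m_\alpha$ is the $H$-average of $z^\alpha$. Each $m_\alpha$ is a polynomial in $p$, and the claims follow. ∎

### 4.2. Known variance

*Proof of Theorems 2.2 and 2.1(a).* **Step 1 (reduction to a drift).** Let $\theta_n$ be any sequence. Pass to a subsequence along which each $|g\theta_n-\theta_n|$ is bounded or tends to infinity. The elements $g$ for which it is bounded form a subgroup $H$. Let $a_n$ be the $H$-average of $\theta_n$. Along a further subsequence, $\theta_n$ is an escaping drift. In particular, $H=G_a$ for some $a$.

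**Step 2 (counting generators).** We claim that $N(H)\le N(G)$. Let $\mathfrak m$ be the ideal of $H$-invariants that vanish at $0$, so that $N(H)=\dim\mathfrak m/\mathfrak m^2$.

Given an $H$-invariant $Q$, multiply $Q(\cdot-a)$ by a polynomial that equals $1$ to high order at $a$ and vanishes to high order on the rest of $Ga$. Sum over $G$ and divide by $|H|$. The result is a $G$-invariant that agrees with $Q(\cdot-a)$ to high order at $a$. Hence, if $P_1,\dots,P_{N(G)}$ generate the $G$-invariants, the polynomials $P_j(a+x)-P_j(a)$ span $\mathfrak m/\mathfrak m^2$. This proves the claim.

**Step 3 (flatness).** Let $p$ be a minimal generating system for $H$. Since $p_j(x)=\int(e^{-\Delta/2}p_j)F(x)$, we have
$$
|p(x)-p(x')|\le C\|F(x)-F(x')\|.
$$
With Lemma 4.1, this shows that $F$ is $N(H)$-flat, with $T$ the range of $\Gamma(x_0,x_0)$. Proposition 3.3 proves Theorem 2.2.

**Step 4 (exactness).** For a reflection group, $N(G)=d$, which gives one inequality in Theorem 2.1(a). For the other, take $\theta_n=na$ with $G_a=H=\{1\}$. Apply Proposition 3.2 to the $d$-dimensional tangent space of the normal location family. ∎

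### 4.3. Unknown variance

*Proof of Theorem 2.3(a).* Steps 1, 2 and 4 carry over, with a tangent space of dimension $d+1$ in Step 4. It remains to prove that $F(x,v)$ is $(d+1)$-flat at $(x_0,1)$.

Put $q=|x|^2$. For $Y$ with density $F(x,v)$,
$$
\mu:=\mathbb E|Y|^2=q+dv,\qquad q^2=\mu^2-\frac d2\operatorname{Var}(|Y|^2). \tag{3}
$$

**Case 1: $V^H\ne0$ or $x_0\ne0$.** Near $(x_0,1)$, the variance $v$ is a smooth function of finitely many moments of $Y$. If $V^H\ne0$, it is the variance along a unit vector in $V^H$. If $x_0\ne0$, use (3). The same then holds for $p_j(x)=\mathbb E(e^{-v\Delta/2}p_j)(Y)$.

Thus $(p,v)$ is locally a Lipschitz function of $F$. Lemma 4.1 and smoothness in $v$ give flatness as before.

**Case 2: $V^H=0$ and $x_0=0$.** Then $a_n=0$, so $H=G$, and $G$ is irreducible. Choose homogeneous generators $q,p_2,\dots,p_d$, where $\deg p_j\ge3$. Replacing $p_j$ by its harmonic part changes it by $q$ times an invariant. We may therefore assume that each $p_j$ is harmonic, so that $p_j(x)=\mathbb Ep_j(Y)$. By (3),
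$$
\pi=(\mu,q^2,p_2,\dots,p_d)
$$
is locally a Lipschitz function of $F$.

Set $\Psi(x,\mu)=F(x,(\mu-q)/d)$. By the heat equation, its quadratic Taylor term in $x$ is
$$
\frac q{2d}\Delta\varphi_{\mu/d}-\frac qd\,\partial_v\varphi_v\big|_{v=\mu/d}=0.
$$
A Taylor polynomial of $\Psi$ in $x$, of high order, is therefore a polynomial in the generators in which the monomial $q$ is absent. Apart from $1$, $q^2$ and the $p_j$, its monomials have at least two factors and degree at least $5$ in $x$.

Put $r^2=q+q'$. Between $x$ and $x'$, each such monomial changes by
$$
O(r^3)|q-q'|+O(r^2)\sum_{j\ge2}|p_j-p_j'|.
$$
By Lemma 4.1, the Taylor remainder obeys the same bound. Since $r^2|q-q'|=|q^2-q'^2|$, these terms are $o(|\pi-\pi'|)$. The increment of $F$ is thus a fixed linear function of $\pi-\pi'$, up to $o(|\pi-\pi'|)$. This proves flatness. ∎

## 5. Undercoverage: curvature and limit sets

For a group that is not generated by reflections, we seek a local limit of the model that has full dimension and is either suitably curved or has a second branch. This section shows that either feature forces undercoverage and gives two ways to construct such limits.

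### 5.1. The curvature criterion

Let $C$ be a smooth submanifold of a Euclidean space, with second fundamental form $\mathrm{II}$ at $0\in C$. In an orthonormal basis of the tangent space, put
$$
\mathcal B(C)=2\sum_{i,j}|\mathrm{II}_{ij}|^2-\Big|\sum_i\mathrm{II}_{ii}\Big|^2 .
$$

**Lemma 5.1 (Bartlett term).** *If $\dim C=D$ and $g_D$ is the $\chi^2_D$ density, then for every $c>0$, as $\varepsilon\downarrow0$,*
$$
\mathbb P(\Lambda_{C/\varepsilon}\le c)\le\mathbb P(\chi^2_D\le c)-\varepsilon^2\frac{c\,g_D(c)}{4D}\mathcal B(C)+o(\varepsilon^2).
$$

This is the classical curvature correction of nonlinear regression [4, 15]; Appendix A gives a proof. Curvature alone does not give the sign we need, since $\mathcal B<0$ for round spheres of dimension at least $3$.

### 5.2. Limit sets

Let $H\ne\{1\}$, and define the moment tensors
$$
M_j(x)=\frac1{|H|}\sum_{h\in H}(hx)^{\otimes j},\qquad M=(M_1,\dots,M_{|H|}).
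$$
Every homogeneous invariant of degree $j$ is a linear function of $M_j$. By Noether's degree bound, the entries of $M$ generate all invariants, so they separate orbits.

Let $E_j$ be the space of invariant symmetric $j$-tensors. Give $E=\bigoplus_{j\le|H|}E_j$ the norm $|m|^2=\sum_j|m_j|_F^2/j!$, where $|\cdot|_F$ is the Frobenius norm. Define $\iota:E\to\mathcal H_0$ by
$$
\iota m=\sum_j\frac{(-1)^j}{j!}\langle m_j,\nabla^j\varphi\rangle .
$$
Orthogonality of Hermite polynomials gives $\int(\iota m)^2/\varphi=|m|^2$. Moreover,
$$
F(x)-F(x')=\iota\big(M(x)-M(x')\big)+o\big(|M(x)-M(x')|\big)\qquad(x,x'\to0). \tag{4}
$$
Indeed, Taylor terms of degree above $|H|$ are polynomials in $M$ without linear terms, and Lemma 4.1 controls a remainder of high order.

A set $C\subset E$ is a *limit set* of order $J$ at $u$ if each of its points has the form
$$
\lim_{r\downarrow0}r^{-J}\{M(ru_r)-M(ru)\}
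$$
for some bounded family $u_r$. An *obstruction* is a limit set at some $u\ne0$ that is one of the following:

- **(O1)** a submanifold through $0$, of dimension $d$, with $\mathcal B>0$;
- **(O2)** the union of a $d$-dimensional subspace and a point outside it.

**Proposition 5.2.** *Suppose that $H=G_a$ has an obstruction at $u$. Then there is $R>0$ such that, for every $c>0$, the inequality in Theorem 2.1(b) holds along $\theta_n=Ra+r_nu$ for some $r_n\downarrow0$.*

*Proof.* Let $\mathcal I^R$ be the limit form of an anchored drift with $a_n=Ra$ and $x_0=0$. The escaping case of Lemma 3.1 shows that $\mathcal I^R(\iota m)\to|m|^2$ as $R\to\infty$. Fix $R$ so large that this form is positive definite on $E$ and, in case (O1), still gives $\mathcal B>0$.

Take $r_n=(\varepsilon\sqrt n)^{-1/J}$. By (4), Proposition 3.2 applies to $\iota C/\varepsilon$. In case (O1), choose $\varepsilon$ small and use Lemma 5.1.

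In case (O2), take $\varepsilon=1$ and write $C=T\cup\{m\}$. The supremum over $T$ is $|Z_T|^2\sim\chi^2_d$, where $Z_T$ is the projection of $Z$ onto $T$. Since $m\notin T$, the event
$$
\{|Z_T|^2<c,\ \ 2\langle Z,m\rangle-|m|^2>c\}
$$
has positive probability. ∎

### 5.3. Reduction to free actions

We say that a group acts *freely* on a vector space if it acts freely on the nonzero vectors.

**Lemma 5.3.** *If $G$ is not a reflection group, it has an isotropy group $H\ne\{1\}$ that acts freely on $W=(V^H)^\perp$, where $\dim W\ge2$.*

*Proof.* The group $G$ permutes the chambers cut out by its reflection hyperplanes. Its reflection subgroup is proper and is already transitive on the chambers [13, Chapter 1]. So a chamber has a nontrivial stabilizer. Averaging a point of the chamber over this stabilizer gives a point whose isotropy group is nontrivial and contains no reflection.

Inside that group, choose a minimal nontrivial isotropy group $H=G_a$. For any $w$, the stabilizer $H_w$ equals $G_{a+tw}$ for small $t>0$, so it is $H$ or trivial. Hence $H$ acts freely on $W$. If $\dim W$ were $1$, then $H$ would contain a reflection. ∎

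It suffices to find an obstruction $C$ for the action on $W$. Adding $r^{J-1}e$ to $u_r$, with $e\in V^H$, adds $e$ to the degree-one component of the limit and changes nothing else. So $V^H\oplus C$ is then an obstruction on $V$. We work on $W$ from now on.

### 5.4. Two constructions

**Lemma 5.4 (Fibres of the lower moments).** *Suppose that $M_{\le j}=(M_1,\dots,M_j)$ has constant rank near $u$ for each $j<J$. Let $\mathcal F$ be a small neighbourhood of $u$ in its fibre of $M_{\le J-1}$. Then there is a subspace $T\subset\bigoplus_{j<J}E_j$, of dimension $\dim W-\dim\mathcal F$, such that*
$$
T\oplus\big(M_J(\mathcal F)-M_J(u)\big)
$$
*is a limit set of order $J$ at $u$.*

*Proof.* By the constant rank theorem there are coordinates $(z_1,\dots,z_{J-1},z_*)$, centered at $u$, with two properties. The block $z_j$ consists of entries of $M_j-M_j(u)$, and $M_j$ depends only on $z_1,\dots,z_j$.

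Let $u_r$ have coordinates $z_j=r^{J-j}w_j$, with $w_j$ and $z_*$ fixed. In degree $j<J$, the limit is $\partial_{z_j}M_j(u)w_j$, an injective function of $w_j$. In degree $J$, it ranges over $M_J(\mathcal F)-M_J(u)$. In higher degrees it vanishes. ∎

The rank hypothesis holds on a dense open set. The next construction uses special points instead.

**Lemma 5.5 (Ruled limits).** *Let $H$ act freely and unitarily on a complex space $W$. Let $P=\mathbb Cu$, with $|u|=1$, have a stabilizer of order $J$. Suppose that there are $k\ge0$ complex linear forms $\lambda_1,\dots,\lambda_k$, each equal to $1$ at $u$, such that every line $hP\ne P$ is annihilated by one of them. If $J>4k+2$, then $H$ has an obstruction.*

*Proof.* The stabilizer acts faithfully on $P$, so it is generated by an element $\zeta$ with $\zeta u=e^{2\pi i/J}u$. Let $z$ be the orthogonal coordinate along $u$, and put $J_0=\lceil J/2\rceil<J$.

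**Step 1 (the phase first appears in degree $J$).** On $P$, an invariant of degree below $J$ is a function of $|z|^2$. In contrast, the invariant $\sum_h(\lambda_1\cdots\lambda_kz^{J-k})\circ h$ restricts to $Jz^J$. Thus $M_j(e^{i\phi}u)$ is constant in $\phi$ for $j<J$ and nonconstant for $j=J$.

**Step 2 (all other directions appear by degree $J_0$).** Diagonalize $\zeta$ on $P^\perp$, and let $w$ be one of the resulting coordinates. Then $w\circ\zeta=e^{2\pi il/J}w$. By freeness $l$ is prime to $J$, so we may take $|l|<J/2$.

Form a product $Q$ of factors $\lambda_j,\bar\lambda_j,z,\bar z$ in which each index $j$ occurs twice, and in which the number of conjugated factors minus the number of unconjugated factors is $l$. This can be done with
$$
\deg Q\le\max(|l|,2k+1)\le J_0-1.
$$
The product $Q$ vanishes to second order on every line $hP\ne P$, and $Q(\zeta^su)=e^{-2\pi ils/J}$. Hence the invariant $\sum_h(wQ)\circ h$ has differential $Jw$ at $u$.

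The real and imaginary parts of these invariants, together with $|x|^2$, show that $dM_{\le J_0}(u)$ is injective on the real hyperplane $(iu)^\perp$.

**Step 3 (the limit).** Write $(iu)^\perp=\bigoplus_{j=2}^{J_0}W_j$, where $dM_j(u)$ is injective on $W_j$ and the differentials of lower degree vanish on $W_j$. Put $T=\bigoplus_jdM_j(u)W_j$. Let $R_\phi$ be the orthogonal action of $e^{i\phi}$ on $E$. For $w_j\in W_j$, take
$$
u_r=e^{i\phi}\Big(u+\sum_jr^{J-j}w_j\Big).
$$
For $2\le s<J$, Step 1 and Taylor's formula give
$$
r^{s-J}\{M_s(u_r)-M_s(u)\}=R_\phi\sum_{j\le s}r^{s-j}dM_s(u)w_j+O(r^{s+J-2J_0}).
$$
The error tends to zero because $2J_0\le J+1$. In degree $J$, the limit is $\gamma(\phi)=R_\phi M_J(u)-M_J(u)$. Therefore
$$
C=\{R_\phi t+\gamma(\phi):t\in T,\ \phi\text{ near }0\}
$$
is a limit set. Near $0$ it is a manifold of dimension $\dim W$, with tangent space $T\oplus\mathbb R\gamma'(0)$.

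Its second fundamental form vanishes on $T\times T$. The curve $\gamma$ has constant nonzero speed and lies on a sphere in $E_J$, so $\gamma''(0)$ is a nonzero normal vector. With $e=\gamma'(0)/|\gamma'(0)|$, we obtain $\mathcal B(C)\ge|\mathrm{II}(e,e)|^2>0$. ∎

## 6. Free actions: classification and completion of the proof

We show that every nontrivial free action with $\dim W\ge2$ has an obstruction. Lemma 5.5 leaves at most seven groups, which are treated directly.

Let $Sp(1)$ be the group of unit quaternions. Write $Q_8$ and $Q_{12}$ for its binary dihedral subgroups of orders $8$ and $12$, and $2T$, $2O$, $2I$ for its binary polyhedral subgroups. Write $2I.2$ for the freely acting extension of $2I$, of index two, by an element of order $4$ that induces an outer automorphism.

### 6.1. The group of order two

Let $H=\{\pm I\}$, $u=e_1$ and $k=\dim W-1\ge1$. The set $\{xx^\top-uu^\top:x\in W\}$ is a limit set of order $2$. Rescaling the norm does not affect the sign of $\mathcal B$, so we use the Frobenius norm.

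The second fundamental form vanishes when one argument is the radial direction. On the orthonormal tangent vectors $(e_1e_i^\top+e_ie_1^\top)/\sqrt2$, $i\ge2$, it is
$$
\mathrm{II}_{ij}=\tfrac12(e_ie_j^\top+e_je_i^\top). \tag{5}
$$
Hence $\mathcal B=k(k+1)-k=k^2>0$.

### 6.2. The general case

Suppose $|H|>2$. Every irreducible summand of $W$ is faithful, and the only possible involution in $H$ is $-I$. A group of order greater than two with at most one involution has no faithful, absolutely irreducible real representation. For odd order this is Burnside's theorem. For even order it is Malzan's theorem, proved in [14]. So $W$ carries a complex structure for which $H$ is unitary.

The classification of groups acting freely on spheres ([20], in the form of [1, Theorem 1.1]) implies that one of the following holds.

- **(S1)** $H$ has a cyclic normal subgroup $A$ that equals its own centralizer.
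- **(S2)** $H$ has normal subgroups $A$ and $B$ of coprime orders, with $A$ cyclic and $B\in\{Q_8,2I\}$, such that $A\times B$ contains its centralizer. If $A=\{1\}$, then $H$ is $2T$, $2O$, $2I$ or $2I.2$.

Indeed, groups of types I and II in [1] are supersolvable, and a maximal abelian normal subgroup gives (S1). For types III–VI, the generalized Fitting subgroup gives (S2).

**Proposition 6.1.** *If $|H|>2$ and $H\notin\{Q_8,Q_{12},2T,2O,2I,2I.2\}$, then Lemma 5.5 applies.*

*Proof.* **Case (S1).** Let $P$ be an eigenline of $A$. Its character is faithful. For $h\notin A$, the line $hP$ therefore carries a different character and is orthogonal to $P$. So $J=|A|$. We may take $k=0$ if $H=A$, and $k=1$ otherwise.

The lemma applies unless $H\ne A$ and $|A|\le6$. In that event $H/A\subset\operatorname{Aut}(A)$ has even order. So $H$ contains the central involution $-I$, which must lie in $A$. Then $|A|\in\{4,6\}$ and $[H:A]=2$, so $H$ is $Q_8$ or $Q_{12}$.

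**Case (S2), with $A\ne\{1\}$.** Here $|A|\ge3$, and $|A|\ge7$ if $B=2I$. The group $H$ permutes the mutually orthogonal isotypic components of the complex $(A\times B)$-module $W$. Let $U$ be one of them and $H_0$ its stabilizer.

Since $A$ acts on $U$ by a faithful character, it is central in $H_0$. The kernel of $H_0\to\operatorname{Aut}(B)$ is therefore $A\times\{\pm I\}$. The image contains the inner automorphisms and lies in $\operatorname{Aut}(Q_8)=S_4$ or $\operatorname{Aut}(2I)=S_5$. It has a cyclic subgroup of order $e$ and index $k+1$, as follows.

| Image | Klein four | Dihedral, order 8 | $A_4$ | $S_4$ | $A_5$ | $S_5$ |
|---|---|---|---|---|---|---|
| $e$ | 2 | 4 | 3 | 4 | 5 | 6 |
| $k$ | 1 | 1 | 3 | 5 | 11 | 19 |
| $4k+2$ | 6 | 6 | 14 | 22 | 46 | 78 |
| Lower bound for $2e\lvert A\rvert$ | 12 | 24 | 18 | 24 | 70 | 84 |

The preimage of this cyclic subgroup is abelian, because the kernel is central. It has an eigenline $P\subset U$, whose stabilizer has order $J\ge2e|A|>4k+2$. At most $k$ other lines $hP$ lie in $U$, and the rest are orthogonal to $U$. So $k$ linear forms vanishing on $U^\perp$ suffice. ∎

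### 6.3. The quaternionic groups

Let $\mathsf S_j$ be the irreducible complex representation of $Sp(1)$ of dimension $j+1$. We use the following standard facts from the character tables.

- The free irreducible real modules of $Q_8,Q_{12},2T,2O,2I$ are $U=\mathbb H$, with left multiplication, and, for $2O$ and $2I$ only, an inequivalent twist $U'$ by an automorphism $h\mapsto h'$. For $2O$, $h'=h$ on $2T$ and $h'=-h$ elsewhere. For $2I$, the automorphism is outer.
- The group $2T$ has no fixed vector in $\mathsf S_1,\dots,\mathsf S_5$.
- For $2I$, the modules $\mathsf S_0,\dots,\mathsf S_5$ are irreducible and $\mathsf S_6$ has no fixed vector. The twist preserves $\mathsf S_3$ and changes $\mathsf S_1$ and $\mathsf S_2$.

**Proposition 6.2.** *Every free action of $Q_8$, $Q_{12}$, $2T$, $2O$ or $2I$ has an obstruction.*

*Proof.* Write points of $W=U^l\oplus U'^{\,l'}$ as pairs $(x,y)$ of quaternionic rows. If only one type occurs, we may assume it is $U$ and omit $y$. Let $K$ be $Sp(1)$ or $Sp(1)^2$, with one factor acting on the left on each type present. Then $H\subset K$.

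**Step 1 (homogeneity).** Let $W_0$ be the set of points with a nonzero component of each type. Right multiplication by invertible quaternionic matrices commutes with $K$ and is transitive on $W_0$. So each $M_{\le j}$ has constant rank on $W_0$, and
$$
K_j=\{\kappa\in K:M_{\le j}(\kappa u)=M_{\le j}(u)\}
$$
does not depend on $u\in W_0$. It is a closed subgroup, normalized by the normalizer $\hat H$ of $H$ in $K$.

The quadratic invariants are the real coordinates of $x^*x$ and $y^*y$. Thus $K_2=K$, and for $j\ge2$ the fibre of $M_{\le j}$ through $u$ is $K_ju$.

Let $J\ge3$ be the least index with $K_J$ finite, and let $L$ be the identity component of $K_{J-1}$. Take $u=(e_1,e_1)$ and define $\psi(\kappa)=M_J(\kappa u)$ on $L$. This map is equivariant for the orthogonal right action of $L$ and has finite fibres, so it is an immersion. The induced metric is right-invariant and invariant under conjugation by $\hat H$. By Lemma 5.4, it suffices to prove that $\mathcal B>0$ for $\psi$.

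**Step 2 (a spectral bound).** The trace of $\mathrm{II}$ is $\Delta\psi$. The Gauss equation gives $\mathcal B=|\Delta\psi|^2-2\,\mathrm{Scal}$, where $\mathrm{Scal}$ is the scalar curvature. Both terms are constant on $L$.

Let $\lambda$ be the least nonzero eigenvalue of $-\Delta$ that occurs in $\psi$. Since $\int|\Delta\psi|^2\ge\lambda\int|d\psi|^2$ and $|d\psi|^2=\dim L$,
$$
\mathcal B\ge\lambda\dim L-2\,\mathrm{Scal}. \tag{6}
$$

**Step 3 ($Q_{12}$).** Invariants of degree at most $5$ are fixed by the circle that contains the cyclic subgroup of order $6$. Since $Q_{12}$ has a fixed vector in $\mathsf S_4$, we have $K_4\ne K$. So $L$ is a circle, and (6) gives $\mathcal B>0$.

**Step 4 (the other groups with one type, and $2O$ with both).** With one type, $\hat H$ contains $2T$, which acts irreducibly on the Lie algebra of $Sp(1)$. Hence $L=Sp(1)$.

For $2O$ with both types, invariants of degree at most $5$ are fixed by the diagonal $Sp(1)$, by the fact about $2T$. Products of two real coordinates of $\bar x_1y_1$ are quartic invariants, so $K_4\subset\{(\kappa,\pm\kappa)\}$. By irreducibility again, $L$ is the diagonal $Sp(1)$.

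In both cases the metric is round, say of radius $\varrho$, so $\mathrm{Scal}=6\varrho^{-2}$. The map $\psi$ is even because $-I\in H$, so $\lambda\ge8\varrho^{-2}$. Thus $\mathcal B\ge12\varrho^{-2}$.

**Step 5 ($2I$ with both types).** For $i+j\le6$, the $K$-module $\mathsf S_i\otimes\mathsf S_j$ has an $H$-fixed vector exactly when $i=j\in\{0,3\}$. Thus $K_5=K$, and $M_6(\kappa u)$ is a constant plus a nonzero function of type $\mathsf S_3\otimes\mathsf S_3$.

The Lie algebra of $K$ is a sum of two inequivalent irreducible $H$-modules, and neither annihilates such a function. So $J=6$ and $L=K$. The metric is a product of round metrics, with radii $\varrho_1$ and $\varrho_2$. Putting $\nu=\varrho_1^{-2}+\varrho_2^{-2}$, we have $\lambda=15\nu$ and $\mathrm{Scal}=6\nu$. Hence $\mathcal B\ge78\nu$. ∎

The remaining group, $2I.2$, is treated in Appendix B.

### 6.4. Completion of the proofs

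*Proof of Theorem 2.1(b).* Choose $H=G_a$ by Lemma 5.3. Sections 6.1–6.3 and Appendix B provide an obstruction at a nonzero $u\in W$. Apply Proposition 5.2. For large $n$, the isotropy group of $Ra+r_nu$ is $H_u=\{1\}$. ∎

*Proof of Theorem 2.3(b).* Use the same $H$ and the same obstruction $V^H\oplus C$. Perturbing $v$ by multiples of $n^{-1/2}$ adds arbitrary multiples of $\frac12\Delta\varphi=\iota(I_V)$ to the limits in Proposition 3.2. The tensors in $C$ are supported on $W\ne V$. So adding $\mathbb RI_V$ raises the dimension to $d+1$.

If $|H|>2$, then $J\ge3$, while $I_V$ has degree $2$. The new direction only enlarges the flat factor in Lemma 5.4, or the hyperplane on which $\mathrm{II}$ vanishes in Lemma 5.5. So (O1) or (O2) holds in dimension $d+1$.

If $|H|=2$, the new second fundamental form is obtained from (5) by subtracting $\delta_{ij}(I_V-e_1e_1^\top)/(d-1)$. This gives
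$$
\mathcal B=k^2+\frac{k(k-2)}{d-1},
$$
which is positive because $d\ge3$. The proof of Proposition 5.2 now applies in dimension $d+1$. ∎

## 7. Discussion and further directions

### 7.1. The size of the failure

Theorem 2.1(b) gives a strictly positive loss of coverage. In high dimension the loss can be almost total.

Suppose that $G$ has an isotropy group $H$ of order two, with $\dim W=m$. Apply Proposition 3.2 and (4) to an escaping drift with $x_n=0$ and to $C=V^H\oplus\{xx^\top:x\in W\}$. Then $\Lambda_C$ is the sum of a $\chi^2_{d-m}$ variable and $(\lambda_{\max})_+^2$. Here $\lambda_{\max}$ is the top eigenvalue of a symmetric $m\times m$ matrix that is standard Gaussian for the Frobenius norm.

As $m\to\infty$, $\lambda_{\max}^2/m\to2$ in probability, whereas every fixed quantile of $\chi^2_d$ is $d+O(\sqrt d)$. For a global sign change, $m=d$. For cyclic shifts of a signal of even length, $m=d/2$. In both models, the worst-case asymptotic coverage at any fixed nominal level therefore tends to zero as $d\to\infty$.

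### 7.2. Limitations and future work

The limits in $n$ are taken for a fixed group. The threshold in Theorem 2.2 is not claimed to be the smallest valid one outside reflection groups. For unknown variance, Theorem 2.3 does not classify groups without fixed vectors, apart from the irreducible reflection groups. Compact groups of positive dimension are not treated.

## Appendix A. Proof of the curvature expansion

Write $C$ near $0$ as the graph of $\frac12\mathrm{II}(t,t)+R_3(t)+O(|t|^4)$ over its tangent space, with $R_3$ cubic. Split $Z=(z,w)$ into tangent and normal parts, and let $A$ be the symmetric matrix $\langle w,\mathrm{II}\rangle$.

Write $z=\rho e$ with $|e|=1$. Then $\rho^2\sim\chi^2_D$ is independent of $(e,w)$. Put
$$
\alpha=e^\top Ae,\qquad\beta=|Ae|^2,\qquad\gamma=|\mathrm{II}(e,e)|^2,\qquad\delta=2\langle w,R_3(e)\rangle.
$$
We may restrict to $|Z|\le\log(1/\varepsilon)$, since the complement has probability $o(\varepsilon^2)$. Evaluate the objective at the point of $C/\varepsilon$ with tangent coordinate $z+\varepsilon Az$. Uniformly on the restricted set,
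$$
\Lambda_{C/\varepsilon}\ge\rho^2\big\{1+\varepsilon\alpha+\varepsilon^2(\beta+\rho\delta-\rho^2\gamma/4)\big\}-o(\varepsilon^2).
$$
Thus $\Lambda_{C/\varepsilon}\le c$ implies
$$
\rho^2\le c-\varepsilon c\alpha+\varepsilon^2c\big(\alpha^2-\beta-\sqrt c\,\delta+c\gamma/4\big)+o(\varepsilon^2).
$$
We have $\mathbb E\alpha=\mathbb E\delta=0$ and
$$
\mathbb E\beta=\frac{\|\mathrm{II}\|^2}D,\qquad
\mathbb E\alpha^2=\mathbb E\gamma=\frac{|\operatorname{tr}\mathrm{II}|^2+2\|\mathrm{II}\|^2}{D(D+2)}.
$$
Expand the $\chi^2_D$ distribution function at $c$, and use $cg_D'(c)=(D/2-1-c/2)g_D(c)$. The coefficient of $\varepsilon$ is zero. The coefficient of $\varepsilon^2$ is
$$
c\,g_D(c)\Big\{\frac{D+2}4\,\mathbb E\gamma-\mathbb E\beta\Big\}=-\frac{c\,g_D(c)}{4D}\,\mathcal B(C).
$$
This proves Lemma 5.1. ∎

## Appendix B. The group $2I.2$

**Proposition B.1.** *Every free action of $H=2I.2$ has an obstruction.*

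*Proof.* Let $\tau\in H$ have order $4$ and induce an outer automorphism of $2I$. Then $\tau^2=-I$, and $\tau$ exchanges the two isotypic components for $2I$. We may therefore write $W=\mathbb H^l\oplus\mathbb H^l$, with
$$
h(x,y)=(hx,h'y)\quad(h\in2I),\qquad\tau(x,y)=(y,-x).
$$
By Step 5 of Proposition 6.2, $M_{\le5}$ is invariant under $K=Sp(1)^2$. It determines $x^*x+y^*y$, and it determines $x^*x-y^*y$ up to sign. Its fibre near a generic point $u$ is thus $Ku$.

**Case $l\ge2$.** Let $\tilde M_6$ be the sixth moment tensor for $2I$, so that $M_6=\frac12(\tilde M_6+\tau^{\otimes6}\tilde M_6)$. At $u=(e_1,e_2)$, the tensors $\tilde M_6(\kappa u)$ are supported on $\mathbb He_1\oplus\mathbb He_2$. The element $\tau$ maps this subspace to an orthogonal one.

Hence $\kappa\mapsto M_6(\kappa u)$ is similar to the immersion in Step 5 of Proposition 6.2, and it has $\mathcal B>0$. Being an immersion with $\mathcal B>0$ at $\kappa=1$ is an open condition on $u$. Lemma 5.4, applied at a nearby generic point, gives an obstruction of type (O1).

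**Case $l=1$.** We construct an obstruction of type (O2).

*Step 1 (a cubic invariant).* Put $t=x\bar y\in\mathbb H$. The group $H/\{\pm I\}=S_5$ acts on $t$ by $t\mapsto ht\bar h'$, and $\tau$ acts by $t\mapsto-\bar t$.

The subgroup $A_5$ has no fixed vector, because $U\not\cong U'$. So it acts by its four-dimensional irreducible representation. The element $\tau$ maps to a transposition and acts as a reflection. Thus $\mathbb H$ is the standard module $\{t\in\mathbb R^5:\sum t_i=0\}$, and $\sigma(t)=\sum t_i^3$ is invariant.

*Step 2 (the invariants of degree at most six).* For $2I$, these are spanned by polynomials in $|x|^2,|y|^2$ and by the invariants of bidegree $(3,3)$. Since $\mathsf S_3\otimes\mathsf S_3$ has a single $2I$-fixed line, the latter form an irreducible $16$-dimensional module for the right action of $K$. The coefficients of the cubic $\xi\mapsto\sigma(x\xi\bar y)$ span a nonzero submodule, so they span it.

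Averaging over $\tau$ gives the coefficients of $\sigma(x\xi\bar y)+\sigma(x\bar\xi\bar y)$. Separate the real and imaginary parts of $\xi$. We find that $M_{\le6}$ records exactly the unordered pair $\{|x|,|y|\}$, the number $\sigma(t)$, and the quadratic form
$$
\mathcal Q(\xi)=\sum_{i=1}^5t_i\,(x\xi\bar y)_i^2,\qquad\xi\in\operatorname{Im}\mathbb H.
$$
For $\kappa\in Sp(1)$, the map $(x,y)\mapsto(x\kappa,y\kappa)$ preserves $|x|$, $|y|$ and $t$. It rotates $\mathcal Q$ by $\xi\mapsto\kappa\xi\bar\kappa$.

*Step 3 (full rank).* Take $|x|=|y|=1$. Then $\xi\mapsto x\xi\bar y$ is an isometry from $\operatorname{Im}\mathbb H$ onto $\{\mathbf 1,t\}^\perp\subset\mathbb R^5$. The eigenvalues of $\mathcal Q$ are those of the compression of $\operatorname{diag}(t)$ to this subspace.

Put $P(\lambda)=\prod_i(\lambda-t_i)$ and $G_j=\sum_it_i^j/(\lambda-t_i)$. Then $G_1=\lambda G_0-5$ and $G_2=\lambda G_1$. By the Schur complement formula, the characteristic polynomial of the compression is
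$$
\tfrac15P\,(G_0G_2-G_1^2)=\lambda P'-5P=\lambda^3+3\mathsf e_3\lambda^2-4\mathsf e_4\lambda+5\mathsf e_5,
$$
where the $\mathsf e_j$ are the elementary symmetric functions of $t$.

Near a point with distinct coordinates, $\mathsf e_3,\mathsf e_4,\mathsf e_5$ are local coordinates on the unit sphere. So the set of attainable spectra has nonempty interior. The set of attainable forms is closed under rotations, so it has nonempty interior in the six-dimensional space of quadratic forms. Allowing $|x|$ and $|y|$ to vary and using Sard's theorem, we conclude that $M_{\le6}$ has generic rank $8=\dim W$.

*Step 4 (a second orbit).* Let $u=(x,y)$ be generic, and let $\kappa\in\operatorname{Im}\mathbb H$ be a unit eigenvector of $\mathcal Q$. Conjugation by $\kappa$ is a half-turn that preserves $\mathcal Q$. So $u'=(x\kappa,y\kappa)$ satisfies $M_{\le6}(u')=M_{\le6}(u)$.

If $u'=hu$ for some $h\in H$, then $h$ fixes $t$, whose coordinates are distinct. This forces $h=\pm I$ and $\kappa=\pm1$, a contradiction. Hence there is a first degree $J>6$ with $M_J(u')\ne M_J(u)$.

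Lemma 5.4 gives a limit set $T\subset\bigoplus_{j<J}E_j$ of order $J$ that is a subspace of dimension $8$. The constant family $u_r=u'$ adds the point $M_J(u')-M_J(u)\notin T$. This is an obstruction of type (O2). ∎
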